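# Optimal Graph Coresets from Partial Laplacian Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing a few nodes whose average reproduces the mean of a graph signal is a basic task in network analysis. On a large graph the choice must be made after reading only part of the Laplacian $L$. We determine, up to logarithmic factors, how the best achievable accuracy depends on the amount read. We give an algorithm that works on every weighted graph, reads $Q$ columns of $L$ in expectation, and returns $T$ equally weighted nodes. Its estimate is unbiased, and its variance never exceeds that of independent uniform sampling by more than a factor $1+o(1)$. Simultaneously for all $K$, bounded signals of bandwidth at most $\lambda_K/\ln^4 n$ are estimated with mean squared error
$$\tilde O\Big(\frac{K}{T^2}+\frac{\operatorname{tr}L}{\lambda_K\,Q^2}\Big).$$
No cluster structure, degree condition or eigenvector incoherence is assumed. A lower bound for adaptive algorithms shows that the smaller of this rate and $1/T$ is optimal in all of its parameters, already on unweighted graphs of bounded degree.

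## 1. Introduction

Many studies of a networked system ask for one number, such as the support for a candidate in a social network or the average reading in a sensor field. When measurements are expensive, one selects a *coreset* of $T$ nodes and averages over it. Uniform sampling needs no knowledge of the graph and has mean squared error of order $1/T$. Any other method has to justify its cost by improving on this rate.

Most methods use the whole graph. Deterministic constructions optimize a diffusion energy or a discrepancy (Linderman and Steinerberger, 2020; Vahidian et al., 2020; Cloninger and Mhaskar, 2021). Randomized constructions sample from leverage scores (Puy et al., 2018) or from determinantal processes, which attain the optimal Hölder quadrature exponent on geometric graphs (Gupta et al., 2026). Shen and Cloninger (2026) proposed to select a coreset from a limited number of Laplacian columns. They analyzed a greedy rule on a stochastic block model with balanced degrees and bounded its error in terms of the cluster imbalance of its output. Their work leads to the question studied here: *how many columns must be read to improve on uniform sampling, and how large can the improvement be?*

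The closest results with partial access concern clustering. Collisions between random walks test expansion and cluster structure (Goldreich and Ron, 2011; Czumaj et al., 2015; Chiplunkar et al., 2018) and yield clustering oracles (Gluch et al., 2021; Kapralov et al., 2026). These oracles assume a regular or bounded-degree graph that splits into expanders of comparable sizes, and their query bounds grow at least linearly with the relaxation time $t_{\rm rel}$ of the clusters. For estimating the size of a regular graph, Ben-Hamou et al. (2017) showed that $t_{\rm rel}^{3/4}\sqrt n$ random-walk steps are optimal. To our knowledge, no method with sublinear access was known to improve the rate $1/T$ on general graphs.

We answer the question by repeatedly halving a uniform sample while balancing collision counts. The halving scheme is that of kernel thinning (Dwivedi and Mackey, 2024), with signs from the self-balancing walk (Alweiss et al., 2021). The main new ingredient is the way collisions are produced. One side of each collision is generated by internal diffusion-limited aggregation (Lawler et al., 1992), where a particle costs one column however long it walks. Aggregation distorts the heat kernel in an uncontrolled way, and we prove that this distortion does not harm the representation of band-limited signals.

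Write $\kappa=\bar d/\lambda_K$, where $\bar d$ is the average degree. This ratio plays the role of the relaxation time. Our results are the following.

- We give a single algorithm with error $\tilde O(K/T^2+n\kappa/Q^2)$ on every weighted graph. It is told neither $K$ nor the bandwidth.
- We prove the lower bound $\Omega(\min\{1/T,\ K/T^2+n\kappa/Q^2\})$. Thus about $\sqrt{n\kappa T}$ columns are necessary and sufficient to improve on uniform sampling when $K\ll T$. The dependence on the relaxation time is a square root.
- We deduce a rate for sampling in proportion to cluster size that needs no random graph model and no balance of degrees.

**Organization.** Section 2 fixes notation, and Section 3 describes the algorithm and its cost. Section 4 states the guarantees and the lower bound. Section 5 discusses what remains open. The access model and all proofs are in the appendices.

## 2. Preliminaries

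### 2.1 Graph Laplacian and its Heat Semigroup

Let $V=\{1,\dots,n\}$ with $n\ge3$, and let $A\ne0$ be a symmetric nonnegative weight matrix with zero diagonal. The Laplacian $L=D-A$, where $D$ holds the degrees, has eigenvalues $0=\lambda_0\le\dots\le\lambda_{n-1}$. Put
$$\bar d=\frac{\operatorname{tr}L}{n},\qquad \kappa_K=\frac{\bar d}{\lambda_K},\qquad \Lambda=\ln n .$$
The letter $C$ denotes absolute constants that may change from line to line, and $\tilde O$ hides powers of $\Lambda$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

A *walk* is the continuous-time Markov chain that jumps from $x$ to $y$ at rate $A_{xy}$. Its transition matrix $P_t=e^{-tL}$ is symmetric and doubly stochastic. From a uniform starting node it makes $t\bar d$ jumps in expectation by time $t$. Simulating it requires only the columns of the nodes it visits.

### 2.2 Band-limited Signals and Mean Estimation

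The Paley–Wiener space $PW_\omega(L)$ is the span of the eigenvectors with eigenvalue at most $\omega$. For $f\in\mathbb R^n$ and $S\subseteq V$, write
$$\mu=\frac1n\sum_{x\in V}f(x),\qquad \sigma^2=\frac1n\sum_{x\in V}(f(x)-\mu)^2,\qquad \hat\mu_S=\frac1{|S|}\sum_{x\in S}f(x).$$
A random set of $M$ nodes has *uniform marginals* if it contains each node with probability $M/n$.

## 3. Coreset Selection by Collision Thinning

### 3.1 Proposed Method

Rescale the weights so that $\bar d=1$. Given the current sample $U=\{u_1,\dots,u_M\}$, a *sketch* assigns a feature vector $y_i\in\mathbb R^M$ to each $u_i$. It has time parameters $\theta,t$, integer parameters $s,m$, and one of two modes.

1. Draw independent uniform sources $z_1,\dots,z_M\in V$. From each source in turn, release $s$ particles one at a time, each following a fresh walk.
   - In *aggregating* mode all nodes are initially unoccupied. A particle stops as soon as it stands on an unoccupied node, which it then occupies, or at time $\theta$ if that comes first.
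   - In *free* mode every particle stops at time $\theta$.

   Let $\xi_j$ be the empirical distribution of the stopping positions of the particles from $z_j$.
2. From each $u_i$ run $m$ independent walks of duration $t$. Let $\eta_i$ be the empirical distribution of their endpoints.
3. Set $Y_{ij}=\frac nM\langle\eta_i,\xi_j\rangle$ and $w_j=\max_iY_{ij}$. With the convention $0/0=0$, define
$$y_i=\big(Y_{ij}/\sqrt{w_j}\big)_{j\le M}\ \text{ if }\ \sum_jY_{ij}\le3,\qquad y_i=0\ \text{ otherwise.}$$

The features are nonnegative and satisfy $\|y_i\|_2^2\le3$.

We use both modes for every $\theta\in\{1,2,4,\dots\}$ with $\theta\le6\Lambda n$. Let $J=O(\Lambda)$ be the resulting number of sketches, and put $q=Q/(2J\log_2n)$. With $C_0$ the constant of Lemma 1, the remaining parameters are
$$(t,\alpha)=\begin{cases}(4C_0\Lambda^2\theta,\ 1)&\text{aggregating,}\\ (2\theta,\ 2\theta)&\text{free,}\end{cases}\qquad s=\Big\lfloor\frac{q}{\alpha M}\Big\rfloor,\qquad m=\Big\lfloor\frac q{2tM}\Big\rfloor. \tag{1}$$
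Here $\alpha$ bounds the expected cost of a particle, and $s\ge m$. A sketch with $m=0$ is skipped and its features are set to zero. Below, $\operatorname{clip}$ is the projection onto $[-1,1]$.

> **Algorithm 1: Collision Thinning**
>
> **Input:** column access to $L$, and integers $1\le T,Q\le n$.
>
> 1. Let $M$ be the largest number of the form $2^iT$, $i\ge0$, not exceeding $\max(T,Q)$. Draw a uniform $M$-subset $U$.
> 2. While $M>T$:
>    - Compute the $J$ sketches of $U$ with fresh randomness. Let $\mathbf y(u)$ be the concatenation of the features of $u$.
>    - Split $U$ uniformly at random into pairs $(x_k,x_k')$. Set $v_k=(\mathbf y(x_k)-\mathbf y(x_k'))/\sqrt{6J}$ and $\mathbf b=0$.
>    - For $k=1,\dots,M/2$, draw $\varepsilon_k\in\{\pm1\}$ with mean $-\operatorname{clip}(\langle\mathbf b,v_k\rangle/(20\Lambda))$ and add $\varepsilon_kv_k$ to $\mathbf b$. Keep $x_k$ if $\varepsilon_k=1$, and keep $x_k'$ otherwise.
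>    - Replace $U$ by the kept nodes and $M$ by $M/2$.
> 3. Return $S=U$.

### 3.2 Cost under Partial Graph Access

**Query cost.** Reversing all signs in a round preserves their law, so each node survives the round with probability $1/2$. Hence $U$ always has uniform marginals, and the walks of one sketch read at most $Mm(1+t)\le q$ columns in expectation.

Free particles read at most $Ms(1+\theta)\le q$ columns in expectation. Aggregating particles only jump from occupied nodes, so it suffices to read a column when its node becomes occupied. This costs at most $Ms\le q$. There are at most $\log_2n$ rounds, so the expected total is at most $Q$.

**Time and memory cost.** The expected number of coincidences between endpoints and particles in a sketch is $M^2sm/n\le q$, and this bounds the expected number of nonzero entries of $Y$. Balancing therefore takes $\tilde O(Q)$ expected operations. The expected memory is $\tilde O(Q)$ words in addition to the columns read.

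Particles may take many steps through known columns. If a bound $\kappa_K\le\kappa$ is available for the $K$ of interest, the scales above $6\Lambda\kappa$ can be omitted. The expected number of walk steps is then $\tilde O(Q\kappa)$.

## 4. Theoretical Analysis

All statements use the access model of Appendix A, and their proofs are in Appendix B.

### 4.1 Representation of Signals by Collision Features

The first lemma says that, after further smoothing, walks stopped by an arbitrary rule represent the same signals as point masses, with coefficients at most twice as large.

**Lemma 1 (Arbitrary Stopping).** *There is an absolute constant $C_0\ge1$ with the following property. Let $\theta>0$ and $t=4C_0\Lambda^2\theta$. Let $R(z,\cdot)$ be the law of a walk from $z$ at a stopping time $\tau\le\theta$, where the stopping rule may be randomized and may depend on $z$. Then $\|P_{t/2}R^\top\mathbf 1\|_\infty\le2$. Moreover, for every $h\in\mathbb R^n$ there is $g\in\mathbb R^n$ with*
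$$\|g\|_\infty\le2\|h\|_\infty,\qquad \|P_tR^\top g-P_th\|_\infty\le\|h\|_\infty/n .$$

It follows that smooth signals are nearly linear in the features. The algorithm never has to find the linear map.

**Lemma 2 (Feature Quality).** *Let $U$ have $M$ nodes and uniform marginals, and let $\lambda_K>0$. Consider a sketch of either mode with $\theta\ge3\Lambda/\lambda_K$, $s,m\ge1$ and $Ms\le n$. For $f\in\mathbb R^n$ put*
$$B=2\|e^{(t+\theta)L}f\|_\infty,\qquad W=K+\frac n{sm}.$$
*There is a random vector $a\in\mathbb R^M$, determined by $f$, the graph and the sketch, such that*
$$\mathbb E\|a\|_2^2\le12\Lambda^2B^2W,\qquad \mathbb E\sum_{i=1}^M\big(f(u_i)-\langle a,y_i\rangle\big)^2\le20B^2W .$$

### 4.2 Mean Estimation and Cluster Proportions

**Theorem 3 (Mean Estimation Error).** *On every weighted graph, Algorithm 1 reads at most $Q$ columns in expectation and returns a set $S$ of $T$ nodes with uniform marginals. For every $K$ with $\lambda_K>0$ the following hold.*

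*(i) For every $f\in\mathbb R^n$, $\ \mathbb E(\hat\mu_S-\mu)^2\le(1+1/\Lambda)\,\sigma^2/T$.*

*(ii) If $f\in PW_\omega(L)$ with $\omega\le\lambda_K/\Lambda^4$, then*
$$\mathbb E(\hat\mu_S-\mu)^2\le C\Lambda^{12}\Big(\frac K{T^2}+\frac{n\kappa_K}{Q^2}\Big)\|f\|_\infty^2 .$$

*(iii) If $f\in PW_\omega(L)$ with $\omega\le\lambda_K$, then*
$$\mathbb E(\hat\mu_S-\mu)^2\le C\Lambda^{12}\,n^{C\sqrt{\omega/\lambda_K}}\Big(\frac K{T^2}+\frac{n\kappa_K^2}{Q^2}\Big)\|f\|_\infty^2 .$$

Part (ii) needs no gap in the spectrum: $K$ may be taken to be the number of eigenvalues below $\omega\Lambda^4$. Part (iii) covers weakly coupled clusters. If $\lambda_{K-1}=o(\lambda_K)$ and $\kappa_K=n^{o(1)}$, it gives error $n^{o(1)}(K/T^2+n/Q^2)$ for all bounded signals spanned by the first $K$ eigenvectors. For example, with bounded $K$, $T=n^{1/4}$ and $Q=n^{3/4}$, the mean squared error is $n^{-1/2+o(1)}$, compared with $n^{-1/4}$ for uniform sampling.

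**Corollary 4 (General Signals and Proportional Sampling).** *For every $f\in\mathbb R^n$ and every $K$ with $\lambda_K>0$,*
$$\mathbb E(\hat\mu_S-\mu)^2\le C\Lambda^{12}\Big(\frac K{T^2}+\frac{n\kappa_K}{Q^2}\Big)\|f\|_\infty^2+C\Lambda^3\frac{f^\top Lf}{n\lambda_KT}.$$
*Consequently, if the edges between the parts of a partition $(V_a)$ of $V$ have total weight $\mathrm{cut}$, then*
$$\mathbb E\sum_a\Big(\frac{|S\cap V_a|}T-\frac{|V_a|}n\Big)^2\le C\Lambda^{12}\Big(\frac K{T^2}+\frac{n\kappa_K}{Q^2}\Big)+C\Lambda^3\frac{\mathrm{cut}}{n\lambda_KT}.$$

### 4.3 Optimality

**Theorem 5 (Lower Bound).** *There are absolute constants $c>0$ and $d_0$ with the following property. Let $2\le K<n$, $\kappa\ge1/c$ and $1\le T,Q\le cn$. For every algorithm that reads at most $Q$ columns in expectation and returns a set $S$ of $T$ nodes, there are an unweighted graph with maximum degree at most $d_0$ and $\kappa_K\le\kappa$, and a signal $f\in\{\pm1\}^n\cap PW_0(L)$, such that*
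$$\mathbb E(\hat\mu_S-\mu)^2\ge c\,\min\Big\{\frac1T,\ \frac K{T^2}+\frac{n\kappa}{Q^2}\Big\}.$$
*The bound $c\min\{1/T,K/T^2\}$ holds even with full access to $L$. The bound $c\min\{1/T,n\kappa/Q^2\}$ holds for every estimator that uses $Q$ columns in expectation and $T$ adaptively chosen values of $f$.*

For $K\le T$, Theorems 3 and 5 give three regimes for the minimax error, up to logarithmic factors.

| Columns read | Minimax mean squared error |
|---|---|
| $Q\le\sqrt{n\kappa T}$ | $1/T$, as for uniform sampling |
| $\sqrt{n\kappa T}\le Q\le T\sqrt{n\kappa/K}$ | $n\kappa/Q^2$ |
| $Q\ge T\sqrt{n\kappa/K}$ | $K/T^2$, as with the whole graph |

The norm $\|f\|_\infty^2$ in Theorem 3(ii) cannot be replaced by $\|f\|_2^2/n$. The indicator of a component with $n/(4T)$ nodes, normalized so that $\|f\|_2^2=n$, has squared error $\Omega(1/T)$ on every set of $T$ nodes.

## 5. Conclusion and Future Work

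We determined the minimax accuracy of equal-weight graph coresets as a function of the coreset size, the number of columns read and the spectrum, up to logarithmic factors. One algorithm attains it on all weighted graphs. The results are asymptotic: we did not optimize the logarithms, and we report no experiments.

Three questions remain. First, Theorem 3(iii) is not shown to be tight when $\omega/\lambda_K$ is a constant. The testing lower bound of Chiplunkar et al. (2018) suggests that some polynomial loss is unavoidable there. Second, unequal weights might remove the term $K/T^2$ once $T$ exceeds $K$ by a polylogarithmic factor. Third, it is open whether the running time can match the number of queries when $\kappa$ is large.

## Appendix A. Model Assumptions and Quoted Results

**Assumption 1 (Column Access).** An algorithm is given $n$ and $\bar d$. A query names a node $x$ and returns the column $L_{:,x}$. Queries may be adaptive and randomized, and answers may be stored. The budget $Q$ bounds the expected number of queries on every input.

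**Assumption 2 (Fixed Instance).** The graph and the signal do not depend on the algorithm's randomness. Expectations in the theorems are over that randomness.

We use the following known facts.

**Polynomial inequalities** (Borwein and Erdélyi, 1995). Let $p$ have degree at most $\ell$ and satisfy $|p|\le1$ on $[0,\rho]$. Markov's inequality gives $|p'(0)|\le2\ell^2/\rho$. For $t\ge0$, Chebyshev's inequality gives
$$|p(-t)|\le\cosh\big(\ell\operatorname{arcosh}(1+2t/\rho)\big)\le\exp\big(2\ell\sqrt{t/\rho}\big).$$

**Expanders.** The union of three independent uniform perfect matchings on an even number of nodes has $\lambda_1\ge1/10$ with probability tending to one (Friedman, 2008). A standard consequence is that there are constants $d_0$ and $c_0>0$ such that, on any number of nodes, some simple connected graph has maximum degree below $d_0$ and all nonzero Laplacian eigenvalues at least $c_0$. We call such a graph an *expander*.

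## Appendix B. Deferred Proofs and Auxiliary Lemmas

We prove the results in the order stated. Lemmas 6–10 are in Section B.6 and do not depend on them.

### B.1 Proof of Lemma 1

**Step 1: Replace $L$ by a matrix of small norm.** We claim that for every $t'>0$ there is a matrix $\Psi$ with
$$\|\Psi\|_\infty\le C_0\Lambda^2/t',\qquad \|P_{t'}(L-\Psi)\|_\infty\le1/(nt'). \tag{2}$$
Choose a positive integer $\ell=O(\Lambda)$ with $2\sqrt n\,\ell^22^{-\ell}\le1/n$, and choose $C_0\ge1$ so that $4\ell^2\le C_0\Lambda^2$.

By Markov's inequality and the Hahn–Banach theorem, there is a signed measure $\nu$ on $[0,t'/2]$, of total variation at most $4\ell^2/t'$, such that $\int p\,d\nu=-p'(0)$ whenever $\deg p\le\ell$. Put $\Psi=\int P_r\,d\nu(r)$. The first bound in (2) holds because each $P_r$ is stochastic.

For $\lambda\ge0$, let $p$ be the Taylor polynomial of degree $\ell$ of $r\mapsto e^{-r\lambda}$ at zero. Then $-p'(0)=\lambda$. On $[0,t'/2]$ the remainder is at most $(t'\lambda/2)^{\ell+1}/(\ell+1)!\le2^{-\ell-1}e^{t'\lambda}$. Hence
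$$e^{-t'\lambda}\Big|\lambda-\int e^{-r\lambda}d\nu(r)\Big|\le\frac{2\ell^22^{-\ell}}{t'}.$$
This bounds the spectral norm of $P_{t'}(L-\Psi)$. The norm $\|\cdot\|_\infty$ is at most $\sqrt n$ times larger, which proves (2).

**Step 2: Expand the stopped kernel.** Let $\Gamma(z,x)$ be the expected time that the walk from $z$ spends at $x$ before $\tau$. Dynkin's formula gives $R=I-\Gamma L$, so $R^\top=I-L\Gamma^\top$. Since $\tau\le\theta$, we have $0\le\Gamma\le\int_0^\theta P_r\,dr$ entrywise. The columns of $P_r$ sum to one, so $\|\Gamma^\top\|_\infty\le\theta$.

**Step 3: Invert.** Apply (2) with $t'=t/2$. This gives
$$\|\Psi\Gamma^\top\|_\infty\le\frac12,\qquad \big\|P_{t/2}R^\top-P_{t/2}(I-\Psi\Gamma^\top)\big\|_\infty\le\frac{2\theta}{nt}\le\frac1{2n}.$$
Therefore $\|P_{t/2}R^\top\mathbf 1\|_\infty\le3/2+1/(2n)\le2$. The vector $g=(I-\Psi\Gamma^\top)^{-1}h$ satisfies $\|g\|_\infty\le2\|h\|_\infty$ and $\|P_{t/2}R^\top g-P_{t/2}h\|_\infty\le\|h\|_\infty/n$. Applying the contraction $P_{t/2}$ finishes the proof. ∎

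### B.2 Proof of Lemma 2

The sources and particles are independent of $U$. Each $P_r$ contracts $\|\cdot\|_\infty$, so $\|f\|_\infty\le\|e^{tL}f\|_\infty\le B/2$. Write $\phi_r(x)=\max_uP_r(u,x)$. By Lemma 6, $\sum_x\phi_r(x)\le2K$ for all $r\ge\theta$, and in particular for $r=t/2$.

**Step 1: Choose coefficients.** Let $\mathcal F_j$ be generated by the first $j$ sources and their particles, and put
$$R_j(z,\cdot)=\mathbb E[\xi_j\mid\mathcal F_{j-1},\,z_j=z].$$
For every $\mathcal F_{j-1}$-measurable $g\in\mathbb R^n$,
$$\mathbb E[\,n\,g(z_j)\,\xi_j\mid\mathcal F_{j-1}]=R_j^\top g. \tag{3}$$
We claim that there are $\mathcal F_{j-1}$-measurable vectors $g_j$ with
$$\|P_{t/2}R_j^\top\mathbf 1\|_\infty\le2,\qquad\|g_j\|_\infty\le B,\qquad\|P_tR_j^\top g_j-f\|_\infty\le B/n. \tag{4}$$
In free mode $R_j=P_\theta$, and $g_j=e^{(t+\theta)L}f$ works. In aggregating mode, $R_j(z,\cdot)$ is the stopping law of one of the $s$ particles, chosen uniformly. The earlier particles only randomize its stopping rule. Thus Lemma 1 applies with $h=e^{tL}f$.

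**Step 2: Bound the smoothed particle distributions.** For every node $u$,
$$(P_t\xi_j)(u)=\sum_xP_{t/2}(u,x)(P_{t/2}\xi_j)(x)\le\langle\phi_{t/2},P_{t/2}\xi_j\rangle .$$
By (3) and (4), every entry of $\mathbb EP_{t/2}\xi_j$ is at most $2/n$. Since $P_t\xi_j$ is a probability vector,
$$\mathbb E\|P_t\xi_j\|_2^2\le\mathbb E\|P_t\xi_j\|_\infty\le4K/n. \tag{5}$$

**Step 3: Bound the sampling error.** Let $g_j'$ be any $\mathcal F_{j-1}$-measurable vectors with $\|g_j'\|_\infty\le B'$. Put $\beta_j=g_j'(z_j)$ and $F=\frac1M\sum_jP_tR_j^\top g_j'$. We show that
$$\mathbb E\sum_i\big((Y\beta)_i-F(u_i)\big)^2\le8B'^2W. \tag{6}$$
Let $H=\frac nM\sum_j\beta_j\xi_j$, so that $(Y\beta)_i=\langle\eta_i,H\rangle$. Given $U$ and $\mathcal F_M$, this has mean $(P_tH)(u_i)$ and variance at most $(P_tH^2)(u_i)/m$, where $H^2$ is the entrywise square. By uniform marginals, the left side of (6) is at most
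$$\frac Mn\,\mathbb E\|P_tH-F\|_2^2+\frac M{nm}\,\mathbb E\|H\|_2^2. \tag{7}$$
By (3), $P_tH-F$ is a sum of $M$ martingale differences. By (5), the first term of (7) is at most
$$\frac Mn\cdot\frac{n^2B'^2}{M^2}\cdot M\cdot\frac{4K}n=4KB'^2 .$$

For the second term, let $Z(x)$ count the particles that stop at $x$, so that $|H|\le nB'Z/(Ms)$. For the analysis only, continue every particle's walk until time $\theta$, and let $Z''(x)$ count the continued walks that end at $x$. These walks are independent given the sources.

We have $Z\le Z'+Z''$, where $Z'$ is the indicator of the occupied set (zero in free mode) and $\|Z'\|_2^2\le Ms$. Counting ordered pairs of continued walks gives
$$\mathbb E\|Z''\|_2^2\le Ms+Ms^2\frac{\operatorname{tr}P_{2\theta}}n+\frac{M^2s^2}n .$$
Here $\operatorname{tr}P_{2\theta}\le K+ne^{-2\theta\lambda_K}\le2K$ and $Ms\le n$. Therefore $\mathbb E\|Z\|_2^2\le6Ms+4KMs^2/n$. The second term of (7) is then at most $B'^2\big(6n/(sm)+4K/m\big)$, which proves (6).

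**Step 4: Bound the column maxima.** Apply Lemma 7 to the continued walks from $z_j$. It gives
$$\mathbb E\|\xi_j\|_\infty\le\frac1s+2\,\mathbb E\phi_\theta(z_j)+\frac\Lambda s\le\frac{1+\Lambda}s+\frac{4K}n .$$
Given $U$ and $\mathcal F_M$, each $\langle\eta_i,\xi_j\rangle$ is an average of $m$ independent variables in $[0,\|\xi_j\|_\infty]$, with mean at most $\|P_t\xi_j\|_\infty$. Lemma 7 and (5) now give
$$\mathbb E\sum_jw_j\le8K+\frac{\Lambda}m\Big(\frac{(1+\Lambda)n}s+4K\Big)\le12\Lambda^2W. \tag{8}$$

**Step 5: Combine.** Take $\beta_j=g_j(z_j)$ and $a_j=\beta_j\sqrt{w_j}$. The bound on $\mathbb E\|a\|_2^2$ follows from (8).

Call row $i$ *discarded* if $\sum_jY_{ij}>3$. Apply (6) with $g_j'=\mathbf 1$, for which $F\le2$ by (4). It shows that the expected number of discarded rows is at most $8W$. Each of them contributes at most $B^2/4$ to the squared error.

Every other row has $\langle a,y_i\rangle=(Y\beta)_i$. Apply (6) with $g_j'=g_j$, for which $\|F-f\|_\infty\le B/n$. The total expected squared error is at most
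$$2B^2W+16B^2W+2MB^2/n^2\le20B^2W.\qquad∎$$

### B.3 Proof of Theorem 3

The query bound and the uniform marginals were shown in Section 3.2. The statements are invariant under scaling, so let $\bar d=1$.

Within one sketch, two feature vectors are nonnegative with squared norms at most $3$, so their squared distance is at most $6$. Thus $\|v_k\|_2\le1$ and Lemma 9 applies. Write $\gamma=1+1/\Lambda\le2$.

Let $e_M$ be the mean squared error of $\hat\mu_U$ when $|U|=M$. One round changes $\hat\mu_U$ by
$$\Delta_M=\frac1M\sum_k\varepsilon_k\delta_k,\qquad\delta_k=f(x_k)-f(x_k').$$
This change has conditional mean zero, so $e_{M/2}=e_M+\mathbb E\Delta_M^2$. At the initial size $M_0$ we have $e_{M_0}\le\sigma^2/M_0$ and $M_0>Q/2$.

**Step 1: Part (i).** The empirical variance of $f$ on $U$ has expectation $\sigma^2-e_M$. The pairing is uniform, so $\mathbb E\sum_k\delta_k^2=M^2(\sigma^2-e_M)/(M-1)$. Lemma 9 with $a=0$ gives
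$$e_{M/2}\le e_M+\gamma\,\frac{\sigma^2-e_M}{M-1}.$$
For $M\ge4$ the right side is increasing in $e_M$. Hence $e_M\le\gamma\sigma^2/M$ implies $e_{M/2}\le2\gamma\sigma^2/M$. Uniform marginals give $e_1=\sigma^2$ directly. This proves (i).

**Step 2: A bound from one sketch.** If $K>n/2$, then $K/T^2\ge1/(2T)$. If $\kappa_K>n$, then $n\kappa_K/Q^2\ge1$. In both cases (ii) and (iii) follow from (i).

Otherwise, $(n-K)\lambda_K\le\operatorname{tr}L$ gives $1/2\le\kappa_K\le n$. The algorithm then uses a scale
$$3\Lambda\kappa_K\le\theta\le6\Lambda\kappa_K .$$
Fix this scale and one mode, and define $B$ as in Lemma 2.

Consider a round with $m\ge1$. Condition on $U$, the sketches and the pairing. Apply Lemma 9 with the vector that equals $\sqrt{6J}\,a$ on the coordinates of the chosen sketch and is zero elsewhere. By Lemma 2,
$$\mathbb E\Delta_M^2\le\frac2{M^2}\Big(120\Lambda J\,\mathbb E\|a\|_2^2+40B^2W\Big)\le\frac{C\Lambda^4B^2W}{M^2}.$$
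By (1), $n/(sm)\le8n\alpha tM^2/q^2$. Hence
$$\mathbb E\Delta_M^2\le C\Lambda^4B^2\Big(\frac K{M^2}+\frac{n\alpha t}{q^2}\Big). \tag{9}$$
If $m=0$, then $1/M<2t/q\le2nt/q^2$. Lemma 9 with $a=0$ gives $\mathbb E\Delta_M^2\le B^2/M$, so (9) holds in this case too.

Now sum (9) over the at most $\log_2n$ rounds, add $e_{M_0}\le B^2/Q$, and use $q^{-2}\le C\Lambda^4Q^{-2}$. For every $f\in\mathbb R^n$ we obtain
$$\mathbb E(\hat\mu_S-\mu)^2\le C\Lambda^4B^2\Big(\frac K{T^2}+\Lambda^5\frac{n\alpha t}{Q^2}\Big). \tag{10}$$

**Step 3: Parts (ii) and (iii).** For (ii), use the aggregating mode. Then $\alpha t\le C\Lambda^3\kappa_K$ and $(t+\theta)\omega\le C/\Lambda$, so Lemma 8 gives $B\le C\|f\|_\infty$.

For (iii), use the free mode. Then $\alpha t\le C\Lambda^2\kappa_K^2$ and $(t+\theta)\omega\le18\Lambda\omega/\lambda_K$, so Lemma 8 gives $B\le6n^{C\sqrt{\omega/\lambda_K}}\|f\|_\infty$.

Substituting these bounds into (10) proves both parts. ∎

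### B.4 Proof of Corollary 4

The cases $K>n/2$ and $\kappa_K>n$ again follow from Theorem 3(i). Otherwise take the aggregating sketch of Section B.3 and write $f=P_{t+\theta}f+g$.

For the first summand, (10) applies with $B=2\|f\|_\infty$. For the second, the inequality $(1-e^{-x})^2\le x$ gives
$$\|g\|_2^2\le(t+\theta)f^\top Lf\le C\Lambda^3f^\top Lf/\lambda_K .$$
By Theorem 3(i), the mean squared error of $g$ is at most $2\|g\|_2^2/(nT)$. The estimation error is linear in the signal, so the first claim follows.

For the second claim, let $f$ take an independent uniform sign on each part. Average the first claim over these signs, noting that $f^\top Lf$ has mean $2\,\mathrm{cut}$. ∎

### B.5 Proof of Theorem 5

It suffices to prove the two separate bounds, since their maximum is at least half of the combined expression. Throughout, $c$ is sufficiently small.

**Step 1: The rounding term.** Let $K'=\min(K-1,T)$. Take $K'$ disjoint expanders of size $\lceil n/(4T)\rceil$, and one more on the remaining nodes. Then $\lambda_K\ge c_0$, so $\kappa_K\le d_0/c_0\le\kappa$.

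Each small component $V_a$ has $T|V_a|/n\in[1/4,1/2]$, which is at distance at least $1/4$ from every integer. Give the components independent uniform signs. For every $S$, the squared error averaged over the signs is at least
$$\frac{K'}{16T^2}\ge\frac{\min(K,T)}{32T^2}.$$
Some choice of signs therefore has at least this mean squared error.

**Step 2: The hard graphs for the query term.** Let $h\ge1$ be an integer with $hT\le cn$, to be chosen in Step 4. Put $N=4\lfloor n/(12h)\rfloor$, so that $N\ge n/(6h)$. Divide $V$ into $N$ blocks of $3h$ nodes, and add the fewer than $12h$ leftover nodes to the first block. Place a fixed expander on each block. In each block $v$, fix three disjoint groups $(v,1),(v,2),(v,3)$ of $h$ nodes.

Draw labels and three matchings on the set of blocks from the law $\mathbb P_\epsilon$ of Lemma 10. Independently choose one uniform *port* in each group. Whenever $vw$ belongs to matching $i$, join the ports of $(v,i)$ and $(w,i)$. Let $f(x)$ be the label of the block containing $x$.

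Then $Lf=0$, the maximum degree is at most $d_0$, and $|\mu-\epsilon|\le24h/n\le8/N$. The value of $\bar d$ depends neither on $\epsilon$ nor on the random choices.

Since $N\ge1/(6c)$ is large, with probability at least $9/10$ the matchings have spectral gap at least $1/10$ on both label classes. On this event, consider a function $g$ on the nodes of one label class. Let $\mathcal E=g^\top Lg$, let $g_v$ be its block means, and let $\bar g$ be their average.

Expansion within the blocks gives $\sum_v\sum_{x\in v}(g(x)-g_v)^2\le\mathcal E/c_0$. Since the ports are distinct, the sum of $(g_v-g_w)^2$ over matching edges is at most $3(1+1/c_0)\mathcal E$. Expansion of the matchings then gives $\sum_v(g_v-\bar g)^2\le C\mathcal E$. Blocks have at most $15h$ nodes, so $\sum_x(g(x)-\bar g)^2\le Ch\mathcal E$. Thus, for an absolute constant $C_2$,
$$\kappa_K\le\kappa_2\le C_2h. \tag{11}$$

**Step 3: Simulation.** We simulate the estimator in the model of Lemma 10. A value of $f$ costs one label query. A column costs a probe only if its node is a port whose matching edge is not yet known.

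Given the estimator's past, such a port is uniform among the unqueried nodes of its group. While fewer than $h/2$ nodes of the group have been queried, a query finds it with probability at most $2/h$. The expected number of groups that reach $h/2$ queried nodes is at most $2Q/h$, and each of them causes at most one probe. The expected number of probes is therefore at most $4Q/h$.

Abort the simulation if it needs more than $p=\lfloor40Q/h\rfloor$ probes. This happens with probability at most $1/10$.

**Step 4: Parameters and testing.** Choose
$$h=\max\Big\{1,\Big\lfloor\min\Big(\frac\kappa{C_2},\frac{Q^2}{nT}\Big)\Big\rfloor\Big\}.$$
Then $C_2h\le\kappa$ and $hT\le\max(T,Q^2/n)\le cn$. Also $p+T\le246cN\le c_1N$, with $c_1$ from Lemma 10. The quantity $I=T+p^2/N$ satisfies
$$1\le I\le N,\qquad I\le T+\frac{CQ^2}{nh}\le C\max\Big(T,\frac{Q^2}{n\kappa}\Big). \tag{12}$$

By Lemma 10 and Pinsker's inequality, there is an absolute constant $c_3\le1/4$ such that, for $\epsilon\le c_3/\sqrt I$, the simulated transcripts under $\mathbb P_\epsilon$ and $\mathbb P_0$ are within total variation $1/10$. Since $I\le N$ and $N$ is large, we can choose a multiple $\epsilon$ of $4/N$ with
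$$\frac{c_3}{2\sqrt I}\le\epsilon\le\frac{c_3}{\sqrt I},\qquad \frac8N\le\frac\epsilon4 .$$

Suppose the estimator has mean squared error at most $\epsilon^2/160$ on every instance satisfying (11). Compare its output with $\epsilon/2$. Under either law, this test errs only if (11) fails, the simulation aborts, or the estimation error is at least $\epsilon/4$. Each of these three causes contributes probability at most $1/10$.

The two error probabilities therefore sum to at most $6/10$, whereas the total variation bound forces a sum of at least $9/10$. Hence some instance satisfying (11) has mean squared error above $\epsilon^2/160$. By (12), this is at least $c\min\{1/T,n\kappa/Q^2\}$. ∎

### B.6 Auxiliary Lemmas

The first lemma takes the place of an incoherence assumption. Its proof uses a maximum-volume basis, as in the barycentric spanners of Awerbuch and Kleinberg (2008).

**Lemma 6 (Heat Kernel Envelope).** *If $r\ge3\Lambda/\lambda_K$, then $\sum_x\max_uP_r(u,x)\le K+1$.*

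*Proof.* Let $P'$ be the part of $P_r$ on the first $K$ eigenvectors. It has rank $K$, and its entries differ from those of $P_r$ by at most $n^{-3}$. Choose rows $u_1,\dots,u_K$ of $P'$ that span the largest volume. By Cramer's rule, every row of $P'$ is a combination of these with coefficients in $[-1,1]$. Hence, for all $u$ and $x$,
$$P_r(u,x)\le\sum_{i=1}^KP_r(u_i,x)+(K+1)n^{-3}.$$
Take the maximum over $u$ and sum over $x$. ∎

**Lemma 7 (Maximum of Averages).** *Suppose each of at most $n$ variables $Z_i$ is an average of $m$ independent variables in $[0,b]$, and $\mathbb EZ_i\le z$. Then $\mathbb E\max_iZ_i\le2z+b\Lambda/m$.*

*Proof.* Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^{mZ_i/b}\le e^{2mz/b}$. Sum over $i$ and apply Jensen's inequality. ∎

The next lemma controls the inverse of heat smoothing. Kapralov et al. (2026) use Chebyshev approximation for a related purpose.

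**Lemma 8 (Backward Heat Flow).** *For $f\in PW_\omega(L)$ and $t\ge0$,*
$$\|e^{tL}f\|_\infty\le3\exp\big(17\sqrt{t\omega(\Lambda+t\omega)}\big)\|f\|_\infty .$$

*Proof.* We may assume $\omega>0$ and $\|f\|_\infty=1$. Fix $x$ and put $F(r)=(e^{-rL}f)(x)$. Then $|F|\le1$ on $[0,\infty)$, and $|F^{(k)}|\le\sqrt n\,\omega^ke^{t\omega}$ on $[-t,\infty)$.

Let $\ell=\lceil8(\Lambda+t\omega)\rceil$ and $\rho=\ell/(8\omega)\ge t$. On $[-t,\rho]$, the Taylor polynomial $p$ of degree $\ell$ of $F$ at zero has error at most $\sqrt n\,e^{t\omega}(e/8)^{\ell+1}\le1$. Thus $|p|\le2$ on $[0,\rho]$. Chebyshev's inequality gives $|F(-t)|\le1+2\exp(\sqrt{32\ell t\omega})$. Finally, $\ell\le9(\Lambda+t\omega)$. ∎

The sign rule in Algorithm 1 is due to Alweiss et al. (2021). Variance bounds of the following ridge-regression form appear in Harshaw et al. (2024) and Arbour et al. (2022). We prove the version we need.

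**Lemma 9 (Self-Balancing Signs).** *Let $v_1,v_2,\dots$ be at most $n$ fixed vectors of norm at most one, and draw signs as in Algorithm 1. For all reals $\delta_k$ and every vector $a$,*
$$\mathbb E\Big(\sum_k\varepsilon_k\delta_k\Big)^2\le\Big(1+\frac1\Lambda\Big)\Big(20\Lambda\|a\|_2^2+\sum_k(\delta_k-\langle a,v_k\rangle)^2\Big).$$

*Proof.* Put $\rho=20\Lambda$, $e_k=\delta_k-\langle a,v_k\rangle$ and $\Phi=\rho\|a\|_2^2+\|e\|_2^2$. Let $G$ be the strictly lower triangular matrix with $G_{kl}=\langle v_k,v_l\rangle/\rho$ for $l<k$. Define the deterministic vectors $x=(I+G^\top)^{-1}\delta$ and $w=\sum_kx_kv_k$. Then
$$\Big(1-\frac1{2\rho}\Big)\|x\|_2^2+\frac{\|w\|_2^2}{2\rho}\le\langle x,\delta\rangle=\langle a,w\rangle+\langle x,e\rangle\le\frac{\|w\|_2^2}{2\rho}+\frac{\|x\|_2^2+\Phi}2 .$$
Hence
$$\|x\|_2^2\le\frac{\Phi}{1-1/\rho}. \tag{13}$$

Let $\zeta_k=\varepsilon_k-\mathbb E[\varepsilon_k\mid\varepsilon_1,\dots,\varepsilon_{k-1}]$. These are martingale differences, each with conditional range of length at most two, so $\mathbb E\langle\zeta,x\rangle^2\le\|x\|_2^2$. If no clipping occurs, then $\zeta=(I+G)\varepsilon$ and $\langle\varepsilon,\delta\rangle=\langle\zeta,x\rangle$.

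Suppose the first clipping occurs at step $k$. Apply the same identity and (13) to the first $k-1$ steps, with $a=v_k$ and $e=0$. This writes $\langle\mathbf b,v_k\rangle$ as $\langle\zeta,x'\rangle$ for a deterministic $x'$ with $\|x'\|_2^2\le2\rho$. By the Azuma–Hoeffding inequality, $|\langle\zeta,x'\rangle|>\rho$ has probability at most $2e^{-\rho/4}=2n^{-5}$. So clipping occurs with probability at most $2n^{-4}$.

In all cases $\langle\varepsilon,\delta\rangle^2\le n\|\delta\|_2^2\le2n^2\Phi$. The expectation is therefore at most $\big((1-1/\rho)^{-1}+4n^{-2}\big)\Phi\le(1+1/\Lambda)\Phi$. ∎

The last lemma bounds what can be learned about the sizes of two hidden expanders. Let $N$ be a multiple of four, and let $\epsilon\in[0,1/4]$ be a multiple of $4/N$. Under $\mathbb P_\epsilon$, a set of $N$ vertices receives uniformly random labels with class sizes $N_\pm=(1\pm\epsilon)N/2$. For $i=1,2,3$ independently, matching $i$ is a uniform perfect matching within each class. A *probe* $(v,i)$ returns the partner of $v$ in matching $i$. A *label query* returns the label of a vertex.

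**Lemma 10 (Information in Probes).** *There is an absolute constant $c_1>0$ with the following property. If an adaptive algorithm makes at most $p$ probes and $T\ge1$ label queries, with $p+T\le c_1N$, then its transcript satisfies*
$$\mathrm{KL}(\mathbb P_\epsilon\,\|\,\mathbb P_0)\le C\epsilon^2\big(T+p^2/N\big).$$

*Proof.* Fix the algorithm's randomness, and assume it never probes a known edge. Put $r=p+T$ and $v_0=c_2N/r$, where $c_2$ is a small constant. Take $c_1\le\min(c_2,1/32)$, so that $v_0\ge1$.

At most $2r$ vertices are ever *seen*, meaning named or returned. The revealed edges divide them into connected *pieces*, each with a single label. A *collision* is a probe that returns a vertex already seen. Given all labels, the answer to a probe is uniform over at least $N/4$ vertices. A probe is therefore a collision with conditional probability at most $8r/N$.

We strengthen the transcript by disclosing the label of a piece when a label query hits it, when it results from a collision, or when its size first exceeds $v_0$. The expected number of disclosures is at most
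$$T+8r^2/N+2r/v_0. \tag{14}$$
At all times, including just before a disclosure, an undisclosed piece has $v\le2v_0$ vertices and $e\in\{v-1,v\}$ edges.

*Comparison of posteriors.* Fix a history. For an assignment of labels to the undisclosed pieces, let $m_a$ count the seen vertices with label $a$, and let $m_{a,i}$ count the revealed edges of matching $i$ with that label. The posterior probability of the assignment is proportional to
$$\prod_{a=\pm}\ \frac{\prod_{0\le l<m_a}(N_a-l)}{\prod_{i=1}^3\prod_{0\le l<m_{a,i}}(N_a-1-2l)} .$$
Condition on the labels of all pieces except one undisclosed piece $X$. The weight of label $a$ for $X$ is then $N_a^{v-e}$ times $v+e$ factors of the form $(1-o/N_a)^{\pm1}$. Each offset $o$ lies in $[0,2r]$ and does not depend on $\epsilon$. Flipping another piece $X'$ changes each offset by at most $|X'|$.

Consequently, for $c_2$ small enough, the conditional log-odds of $X$ has three properties.

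- Flipping $X'$ changes it by at most $Cv|X'|/N$. These bounds sum over $X'$ to at most $Cc_2\le1$.
- Passing from $\mathbb P_0$ to $\mathbb P_\epsilon$ changes it by at most $C\epsilon(1+vr/N)\le C\epsilon$.
- Under $\mathbb P_0$ its absolute value is at most $Cvr/N\le1$. Each label of $X$ thus has conditional probability at least $1/4$.

We now use the comparison argument of Dobrushin (1970). Run the Gibbs samplers of the two posteriors together, updating the same uniformly chosen piece with an optimal coupling. A stationary law of this joint chain couples the two posteriors. Let $\pi_X$ be its probability of disagreement at $X$. The logistic function is $1/4$-Lipschitz, so stationarity gives $\pi_X\le C\epsilon+\frac14\max_{X'}\pi_{X'}$. Hence
$$\pi_X\le C\epsilon\quad\text{for every piece }X. \tag{15}$$

*Information in a disclosure.* By (15) and the third property, the two conditional laws of a disclosed label have $\chi^2$-divergence at most $C\epsilon^2$.

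*Information in a probe.* Consider a probe $(x,i)$, with $x$ counted as seen. Let $w\ne x$ be a seen vertex whose partner in matching $i$ is unknown. The probability that the probe returns $w$ is the posterior mean of
$$\frac{\mathbf 1\{a(x)=a(w)\}}{N_{a(x)}-1-2m_{a(x),i}},$$
where $a(\cdot)$ denotes the label. This mean either vanishes under both laws or is at least $1/(4N)$ under $\mathbb P_0$.

Under the coupling (15), the label of $x$ or of $w$ disagrees with probability at most $C\epsilon$. Each count $m_{a,i}$ differs by at most $C\epsilon r$ in expectation, and the class sizes differ by $\epsilon N/2$. The two probabilities of returning $w$ therefore differ by at most $C\epsilon/N$.

If there is no collision, the answer is a uniform unseen vertex under both laws. This event has probability at least $1/2$, and its two probabilities differ by at most $C\epsilon r/N$. Summing over the outcomes, a probe has $\chi^2$-divergence at most $C\epsilon^2r/N$.

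The chain rule, the inequality $\mathrm{KL}\le\chi^2$ and (14) bound the total divergence by $C\epsilon^2(T+r^2/N)$. Since $r^2/N\le2p^2/N+T$, the lemma follows. ∎
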